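# Inflating or Stalling? How Softmax Collapse Caps the Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sample is classified with enough confidence, floating-point cross-entropy drops its correct-class gradient and keeps the others. Liu et al. [1] showed that this moves the mean of the classifier rows, a component that has no direct effect on predictions. We ask what it does to the rest of the classifier. On the centered weights, the error is exactly label smoothing, with a strength that vanishes with the loss. We prove that this vanishing perturbation can stop the growth of the classifier forever, even with frozen features.

Consider $n$ Gaussian samples in dimension $d$, labeled by a linear teacher with $K\ge3$ classes. If $n\le d+1$, the centered classifier grows like $\log t$, as in exact arithmetic. If $n\ge Cd$, then with high probability it stays bounded for every precision, step size and initialization. Its largest norm is of the order of the number of mantissa bits, and the classifier mean grows linearly in time. In this regime the loss also fails to converge to zero under momentum, mini-batches and Adam. Near Neural Collapse we find the exact threshold: growth is guaranteed when the relative within-class spread is below $1/(K-1)$, and can fail at every larger spread.

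## 1 Introduction

On separable data, gradient descent on the cross-entropy (CE) loss has no finite point to converge to. The loss tends to zero and the weights grow like $\log t$ [7]. In floating-point arithmetic, this growth eventually leads to *Softmax Collapse* (SC) [2]. The softmax normalizer absorbs the small terms, and the gradient of the correct logit becomes zero.

The other logits still receive gradients. Liu et al. [1] observed that the gradients therefore no longer sum to zero, so the classifier mean $W_G$ drifts. They assume Neural Collapse (NC) and a slowly varying residual probability, and derive a feedback loop between $W_G$ and the feature mean. They call it Numerical Feature Inflation ($\mathcal{NFI}$) and use it to explain Slingshot loss spikes [3].

Softmax ignores a common shift of the logits, so $W_G$ can do harm only by moving the features. This suggests a question. *If the features are frozen, or if the zero-sum constraint is restored by projection, is Softmax Collapse harmless?* One might expect so. The problem is convex, and the surviving gradients still push down every wrong logit.

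We show that the answer depends on the number of classes and on the geometry of the data. The update from a collapsed sample *shrinks* the centered classifier when its leading wrong logits lie above its average logit. This cannot happen with two classes or at exact NC. With three or more classes and enough samples, it controls the long-run dynamics. We call the effect *Numerical Label Smoothing*.

Our contributions are as follows:

- We identify the centered SC gradient as a label-smoothing gradient, and give a condition under which logarithmic growth survives it.
- For Gaussian data, we locate the transition from growth to a bounded classifier at $n\asymp d$. We assume neither NC nor anything about how the residual probability evolves.
- We prove that $1/(K-1)$ is the exact tolerance around NC, and determine which proposed remedies remove the cap.

## 2 Related Work

**Softmax Collapse.** Prieto et al. [2] identified SC and showed experimentally that it can stop grokking. Liu et al. [1] analyzed the drift of $W_G$, and we use their model of absorption. Barron et al. [4] give a corrected implementation. They also note that zero-sum projection returns only a $1/K$ share of the missing gradient, and they observe stalled margins under that projection in a Transformer with weight decay. This is the closest observation to our results. Sun and Wang [5] and van den Beemt et al. [6] study practical effects of SC, including an empirical cap on margins [5]. To our knowledge, no earlier work proves whether the surviving gradients continue to separate the data.

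**Implicit Bias.** With exact gradients, logarithmic growth and vanishing loss are known for linear classifiers [7]. For binary problems there are extensions to large steps [8] and to momentum and Adam [9]. We show that with three classes these conclusions can fail at every finite precision.

**Relative and Absolute Margins.** The multiclass perceptrons of Crammer and Singer [13] promote the correct class by the amount that they demote the others. SC keeps only the demotion. The notion of separability suited to such an update is the one in the multiclass SVM of Lee, Lin and Wahba [11]. Doğan et al. [12] compare these absolute margins with the usual relative ones. Our growth proof adapts Novikoff's argument [14]. Our boundedness proof uses the fluid-limit method of queueing theory [18].

## 3 The Mechanics of *Numerical Label Smoothing*

### 3.1 Preliminaries

We are given fixed features $h_1,\dots,h_n$ with labels $y_i\in\{1,\dots,K\}$. Let $R=\max_i\|h_i\|$. The classifier $W$ has rows $W_k$, mean $W_G=\frac1K\sum_kW_k$, and centered part $W^*=W-\mathbf 1W_G^\top$. A matrix is *centered* if its rows sum to zero. Matrix norms and inner products are Frobenius.

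For $k\ne y_i$, define the margins, the smallest margin, and the centered correct logit by
$$m_{ik}(W)=(W_{y_i}-W_k)\cdot h_i,\qquad \gamma(W)=\min_{i,\,k\neq y_i}m_{ik},\qquad T_i(W)=W^*_{y_i}\cdot h_i=\frac1K\sum_{k\ne y_i}m_{ik}.$$
Let $\hat y_i$ be the exact softmax of $Wh_i$. Its residual mass is $\epsilon_i=1-\hat y_{i,y_i}$, and $\bar\epsilon$ is the average of the $\epsilon_i$. The word *loss* always means the exact CE loss.

**Definition 3.1 (Absorption model [1, 2]).** Fix $0<u\le 1/(2K)$. A format with $p$ mantissa bits has $u=2^{-(p-1)}$. Sample $i$ is *collapsed* if $m_{ik}>\log(1/u)$ for all $k\neq y_i$. Its computed logit gradient is
$$g_i=\sum_{k\ne y_i}e^{-m_{ik}}e_k\ \text{ if it is collapsed},\qquad g_i=\hat y_i-e_{y_i}\ \text{ otherwise}.$$
Gradient descent is the iteration
$$W(t+1)=W(t)-\frac\eta n\sum_ig_ih_i^\top.\tag{1}$$
The collapse is *total* when every sample is collapsed.

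### 3.2 Numerical Label Smoothing

Label smoothing [10] with strength $\epsilon$ replaces the target $e_y$ by $(1-\epsilon)e_y+\frac\epsilon K\mathbf 1$.

**Proposition 3.2.** *Consider a collapsed sample with label $y$ and residual mass $\epsilon$. Its centered gradient $g^*=g-\frac1K(\sum_kg_k)\mathbf 1$ satisfies*
$$g^*=\frac1{1-\epsilon}\Big(\hat y-(1-\epsilon)e_y-\frac\epsilon K\mathbf 1\Big),\qquad \langle W^*,-gh^\top\rangle=\sum_{k\ne y}e^{-m_k}(m_k-T).$$

*Proof.* For $k\ne y$ we have $\hat y_k=(1-\epsilon)e^{-m_k}$. Hence $(1-\epsilon)g=\hat y-(1-\epsilon)e_y$, and the entries of this vector sum to $\epsilon$. The second identity follows from $-W_k^*\cdot h=m_k-T$. ∎

In exact arithmetic the term $-T$ is absent, and each correctly classified sample pushes the norm outward. Under SC the sign can reverse. For example, the logits $(20,0,-50)$ are collapsed in float32. Here $T=30$ and the smallest margin is $20$, so the sample pushes the norm inward.

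The following condition is enough for growth to continue.

**Definition 3.3 (Absolute separability [11, 12]).** The data are *absolutely separable* if some centered $U$ satisfies $U_k\cdot h_i<0$ for all $i$ and all $k\ne y_i$.

**Theorem 3.4 (Growth).** *Suppose that the data are absolutely separable. For every $u$, $\eta>0$ and $W(0)$, iteration (1) satisfies*
$$\|W^*(t)\|=\Theta(\log t),\qquad \|W_G(t)\|=O(\log t),\qquad \sum_{t'<t}\bar\epsilon(t')=O(\log t).$$
*The collapse is total at all but $O(\log t)$ of the first $t$ steps.*

*Proof Sketch.* Collapsed and uncollapsed samples both make progress along $U$. Neither increases the norm quickly. Comparing these two facts, as in the perceptron argument, bounds the total size of the updates. See Appendix A.2. ∎

Every separable two-class dataset is absolutely separable. So is every dataset with linearly independent features, since one can solve $Uh_i=Ke_{y_i}-\mathbf 1$.

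### 3.3 The Precision Cap

Fix $K\ge3$ and a centered matrix $V\in\mathbb R^{K\times(K-1)}$ of rank $K-1$ and norm one. For $d\ge K-1$, draw independent $x_i\sim\mathcal N(0,I_d)$ and set
$$h_i=(1,x_i),\qquad y_i=\arg\max_k\,V_k\cdot(x_{i1},\dots,x_{i,K-1}).\tag{2}$$
The constant coordinate is the bias and gives the features a nonzero mean. Up to rotation, (2) covers every homogeneous linear teacher with affinely independent rows.

These data are almost surely separable. For $n\le d+1$ the features are almost surely linearly independent, so Theorem 3.4 applies. A constant factor more data reverses its conclusion.

**Theorem 3.5 (Precision Cap).** *There are $C_0,c>0$, depending only on $V$, with the following property. If $n\ge C_0d$, then with probability at least $1-e^{-cd}n^{-c}$ the sample (2) satisfies (a)–(c) simultaneously for all $u$, all $\eta>0$ and all $W(0)$.*

*(a) For a finite $\Lambda$ that depends only on the sample,*
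$$\frac{\log(1/u)}{\sqrt2R}\ \le\ \sup_t\|W^*(t)\|\ \le\ \Lambda\big(\|W^*(0)\|+\eta+\log(1/u)\big).$$
*In particular, the loss is bounded away from zero.*

*(b) The classifier mean satisfies $\|W_G(t)\|=\Theta(t)$.*

*(c) If $\eta uR^2\le c$, the steps at which some correct-class gradient is nonzero have positive lower density.*

With zero initialization and $\eta\le1$, the largest norm reached on a given sample is therefore $\Theta(p)$.

*Proof Sketch.* Let $L(W)=\sum_{i,k\ne y_i}e^{-m_{ik}}$. Every separating classifier is close in direction to the teacher, so its smallest margin is small compared with its norm. A sample has a small margin when two logits nearly tie. It has a small $T_i$ only when all $K$ logits nearly tie, which is much rarer for $K\ge3$.

Under total collapse there are then two cases. If the gradient is spread over many samples, the term $-T_i$ dominates and the norm falls. If it is concentrated on a few samples, their features are nearly orthogonal and $\log L$ falls quickly. For a suitable $\lambda$, the potential
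$$\Phi(W)=\|W^*\|+\lambda\log L(W)$$
decreases in both cases. A rescaling argument handles partial collapse, misclassified samples and large steps. See Appendices A.3–A.6. ∎

The decrease of $\Phi$ needs no information about rounding before collapse. This gives a conclusion that does not depend on the details of Definition 3.1.

**Theorem 3.6 (Other optimizers and rounding rules).** *On the event of Theorem 3.5, train with a constant learning rate by gradient descent with momentum $\beta\in[0,1)$, or by Adam with $\beta_1,\beta_2\in[0,1)$ and $\varepsilon_{\rm Adam}>0$. Each epoch may use any partition of the sample into batches of a fixed size $b$.*

*Assume only that, whenever $\gamma(W)$ exceeds some fixed level, each computed correct-class gradient is zero and each other entry is within a factor $3/2$ of $e^{-m_{ik}}$. Then the loss does not converge to zero. The same holds if these gradients are projected to have zero sum.*

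*Proof Sketch.* If the loss tended to zero, Adam's preconditioner would tend to a constant. Momentum and batching would contribute only lower-order terms, and $\Phi$ would tend to $-\infty$. But $\Phi$ is nonnegative on separating classifiers. See Appendix A.7. ∎

### 3.4 The Tolerance of Neural Collapse

The analysis of [1] assumes approximate NC [15]. We now determine how accurate the approximation must be to guarantee growth.

Let $\mu_1^*,\dots,\mu_K^*$ be unit vectors with pairwise inner products $-1/(K-1)$, and let $\mu_G\neq0$ be orthogonal to them. The data have *spread at most $\rho$* if $\|h_i-\mu_G-\mu^*_{y_i}\|\le\rho$ for all $i$.

**Theorem 3.7 (Sharp tolerance).** *Let $K\ge3$.*

*(a) If $\rho<1/(K-1)$, Theorem 3.4 applies to every dataset of spread at most $\rho$.*

*(b) If $1/(K-1)<\rho<1$, there is a balanced separable dataset of spread $\rho$, with class means exactly $\mu_G+\mu_k^*$, on which the following holds. For all sufficiently small $u$ and all $\eta>0$, iteration (1) from $W(0)=0$ has bounded $W^*(t)$ and $\|W_G(t)\|=\Theta(t)$. It enters and leaves total collapse forever, at bounded intervals.*

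*Proof Sketch.* For (a), the matrix with rows $\mu_k^*$ separates the data absolutely. For (b), we displace samples of class $r$ in the directions $\pm\mu_k^*$. By symmetry $W^*(t)$ stays on a line. It moves outward before total collapse and inward during it. See Appendix A.8. ∎

For $K=97$, as in modular arithmetic, the tolerance is about one percent. Part (b) also shows that the correct-class gradient can re-emerge repeatedly without feature learning, weight decay or an adaptive optimizer.

## 4 Mitigation Study

We apply the theorems to the remedies considered in [1] and [4]. All statements concern frozen features.

**Mixed Precision.** By Theorem 3.5(a), higher precision raises the cap in proportion to the mantissa length, up to constant factors. No finite precision removes it.

**Zero-Sum Projection.** Replacing $g$ by $g^*$ freezes $W_G$ but leaves the trajectory $W^*(t)$ of (1) unchanged. Subtracting $W_G$ after each step also leaves it unchanged. Both remedies remove the drift and keep the cap.

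**Centering the Features.** In the example of Theorem 3.7(b), the recursion for $W^*$ does not involve $\mu_G$. The cap remains after $\mu_G$ is subtracted.

**Increasing $\varepsilon_{\rm Adam}$.** Theorem 3.6 holds for every positive value.

**Restoring the Correct-Class Gradient.** Barron et al. [4] set $g_y=-\sum_{k\ne y}g_k$. With this change, the conclusions of Theorem 3.4 hold on every separable dataset (Appendix A.2). Both this rule and the projection give zero-sum gradients, so the zero-sum property alone does not determine the outcome.

## 5 Conclusion

Softmax Collapse has two effects. It moves the classifier mean, and it applies label smoothing to the centered classifier. The second effect preserves logarithmic growth for two classes, for linearly independent features, and close to NC. For Gaussian data with at least three classes and $n\ge C_0d$, it keeps the centered classifier bounded at every precision.

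**Limitations.** We freeze the features, and we do not model rounding of the weights or exponent underflow. Theorems 3.4, 3.5 and 3.7 treat the gradient as exact before collapse. For general rounding rules we prove only Theorem 3.6. We do not determine the best $C_0$, and $\Lambda$ comes from a compactness argument. The residual floor is small: its long-run average is $O(u)$ on a fixed sample (Lemma A.1). Our results therefore concern stalled growth and gradient re-emergence, and do not establish loss spikes of order one.

## A Proofs

### A.1 Preliminaries

Write $a=(i,k)$ for a pair with $k\ne y_i$. There are $N=n(K-1)$ pairs. Set $T_a=T_i$ and define the centered matrices
$$A_a=(e_{y_i}-e_k)h_i^\top,\qquad B_a=\big(\tfrac1K\mathbf 1-e_k\big)h_i^\top .$$
Their norms are at most $\sqrt2R$, and
$$\langle A_a,W\rangle=m_a,\qquad\langle B_a,W\rangle=m_a-T_a,\qquad B_{ik}=A_{ik}-\frac1K\sum_{l\ne y_i}A_{il}.\tag{3}$$

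Let $\pi_a$ be the $k$-th entry of $g_i$. Let $C_a=B_a$ if sample $i$ is collapsed, and $C_a=A_a$ otherwise. Then
$$W^*(t+1)-W^*(t)=\frac\eta n\sum_a\pi_aC_a.\tag{4}$$
We have $\hat y_{ik}\le\pi_{ik}\le e^{-m_{ik}}$ and $\sum_k\pi_{ik}\le1$. Collapsed samples have $T_i>0$, so
$$\langle C_a,W^*(t)\rangle\le m_a\le\log(1/\pi_a).\tag{5}$$

Define the *mass* of step $t$ by $\sigma_t=\frac\eta n\sum_a\pi_a$, and let $S_t=\sum_{t'<t}\sigma_{t'}$. Write $\gamma_+=\max(\gamma,0)$. A sample attaining $\gamma$ has $\epsilon_i\ge e^{-\gamma}/(1+e^{-\gamma})$. Therefore
$$\frac{\eta}{2n}e^{-\gamma_+(W(t))}\le\eta\bar\epsilon(t)\le\sigma_t\le\eta.\tag{6}$$

### A.2 Proof of Theorem 3.4

Scale $U$ so that $U_k\cdot h_i\le-1$ for $k\ne y_i$. Then $\langle B_a,U\rangle\ge1$ and $\langle A_a,U\rangle\ge K$. By (4),
$$S_t/\|U\|-\|W^*(0)\|\le\|W^*(t)\|\le\|W^*(0)\|+\sqrt2RS_t.\tag{7}$$

The $Nt$ numbers $\pi_a$ from the first $t$ steps sum to $nS_t/\eta$. Expand the squared norm at each step, and use (5) and the concavity of $x\log(1/x)$. This gives
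$$\|W^*(t)\|^2\le\|W^*(0)\|^2+2S_t\log\frac{\eta Kt}{S_t}+2\eta R^2S_t .$$
Together with the lower bound in (7), this implies $S_t=O(\log t)$.

By (6) and the upper bound in (7), there is $c>0$ with $\sigma_{t'}\ge ce^{-2R^2S_t}$ for all $t'<t$. Hence $S_te^{2R^2S_t}\ge ct$, so $S_t=\Omega(\log t)$. Now (7) gives $\|W^*(t)\|=\Theta(\log t)$.

The other claims follow from three bounds. First, $\|W_G(t)-W_G(0)\|\le RS_t/K$. Second, $\eta\sum_{t'<t}\bar\epsilon(t')\le S_t$. Third, an uncollapsed sample has $\epsilon_i\ge u/(1+u)$. ∎

If the correct-class gradient is restored as in [4], then $C_a=A_a$ at every step. The same proof works with any centered $U$ whose margins are all at least one.

### A.3 A Bounded Classifier Forces Linear Drift

**Lemma A.1.** *Suppose that the data are separable, that some $v$ has $v\cdot h_i\ge1$ for all $i$, and that $W^*(t)$ is bounded. Then $\|W_G(t)\|=\Theta(t)$. Moreover, $\limsup_t\frac1t\sum_{t'<t}\bar\epsilon(t')\le Cu$, where $C$ depends only on the data.*

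*Proof.* Choose $\widehat W$ with all margins at least one, and let $\widehat T=\max_iT_i(\widehat W)$. Let $E_t$ be the part of $S_t$ contributed by collapsed samples. Then $E_t\le\eta Kut$. By (3) and (4),
$$S_t-\widehat TE_t\le\langle W^*(t)-W^*(0),\widehat W\rangle=O(1).$$
This and (6) give the bound on the average residual.

Boundedness and (6) also give $S_t=\Omega(t)$, so $E_t=\Theta(t)$. Only collapsed samples move $W_G$. Hence
$$-v\cdot(W_G(t)-W_G(0))\ge E_t/K,\qquad \|W_G(t)-W_G(0)\|\le RE_t/K.\qquad ∎$$

### A.4 Properties of the Gaussian Sample

In A.4–A.6, the positive constants $c,C$ depend only on $V$ and may change from line to line. Set
$$\alpha=n/d,\qquad\ell=\log\alpha,\qquad\delta=\ell/\alpha,\qquad\tau=\alpha^{-2/3}.$$
We always take $\alpha$ sufficiently large. Let $U=(0,V,0)$ be the teacher as a $K\times(d+1)$ matrix. For $z\in\mathbb R^n$ write $Hz=\sum_iz_ih_i$.

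We use three standard results.

- **Matrix deviation [16].** Let $X$ be a standard Gaussian $d\times n$ matrix and $Z\subset\mathbb R^n$ a bounded symmetric set. Put $\operatorname{rad}Z=\sup_{z\in Z}\|z\|_2$ and $\operatorname{width}Z=\mathbb E\sup_{z\in Z}\xi\cdot z$, where $\xi\sim\mathcal N(0,I_n)$. With probability at least $1-2e^{-s^2}$,
$$\sup_{z\in Z}\big|\|Xz\|-\sqrt d\|z\|_2\big|\le C_{\rm abs}(\operatorname{width}Z+s\operatorname{rad}Z).$$
- **Nets [17].** Consider a well-behaved class of sets of VC dimension at most $D\le n$. With probability at least $1-\zeta$, every member that contains none of $n$ independent sample points has probability at most $C_{\rm abs}(D\log(2n/D)+\log(1/\zeta))/n$.
- **Parametric transversality [19].** If $0$ is a regular value of a smooth map $F(W,x)$, then it is a regular value of $F(\cdot,x)$ for almost every $x$.

**Lemma A.2.** *Fix $M\ge1$ depending only on $V$. With probability at least $1-e^{-cd}n^{-c}$, the following hold. The constant in (R1) does not depend on $M$.*

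- *(R1) For all $z$, $\ \big|\|Hz\|^2-d\|z\|_2^2\big|\le\frac{d}{10K^2}\|z\|_2^2+C\ell\|z\|_1^2$.*
- *(R2) Every centered unit $W$ with $\gamma(W)\ge0$ is within $C\delta$ of $U$ or of $-U$.*
- *(R3) The set $J=\{i:y_i=1,\ m_{i2}(U)\le\delta\}$ has at least $d$ elements.*
- *(R4) At most $d/(M\ell)$ samples have $\|Uh_i\|\le\tau$.*
- *(R5) For every centered $W\ne0$ with $\gamma(W)\ge0$, the matrices $A_a$ with $m_a(W)=0$ are linearly independent.*

*Proof.* We show that each property fails with probability at most $Ce^{-c(d+\ell)}$. This suffices because $d+\ell\ge(d+\log n)/2$ and $\ell$ is large.

**(R1).** For a large constant $\kappa$, let
$$Z=\{z:\|z\|_1\le1,\ \|z\|_2\le\kappa\sqrt{\ell/d}\}.$$
For $\theta\ge 0$ we have $\xi\cdot z\le\theta\|z\|_1+\|z\|_2\|(|\xi|-\theta)_+\|_2$ and $\mathbb E(|\xi_1|-\theta)_+^2\le e^{-\theta^2/2}$. Taking $\theta=2\sqrt\ell$ gives
$$\operatorname{width}Z\le2\sqrt\ell+\kappa\sqrt{\ell/\alpha}\le3\sqrt\ell.$$
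Let $X$ have columns $x_i$. Apply matrix deviation with $s=\max(\sqrt\ell,\sqrt d/\kappa)$, so that $s\operatorname{rad}Z\le\sqrt\ell$. By homogeneity, for all $z$,
$$\big|\|Xz\|-\sqrt d\|z\|_2\big|\le4C_{\rm abs}\big(\sqrt\ell\|z\|_1+\sqrt d\|z\|_2/\kappa\big).$$
Also $\|Xz\|\le\|Hz\|\le\|Xz\|+\|z\|_1$. Squaring and applying Young's inequality gives (R1) once $\kappa$ is large in terms of $K$.

**(R2).** Fix $r\ne k$. For $v\in\mathbb R^{d+1}$, define
$$E(v)=\{y=r,\ v\cdot h<0\}\cup\{y=k,\ v\cdot h>0\}.$$
Let $\Pi_{rk}$ project orthogonally to $U_r-U_k$. We first show that
$$\mathbb P(E(v))\ge c\|\Pi_{rk}v\|\qquad\text{when }\|v\|=1.\tag{8}$$

Let $\xi$ be the standard normal coordinate of $x$ along $U_r-U_k$. Since $V$ maps onto the centered vectors, there is a point at which teacher logits $r$ and $k$ tie and exceed all others. Hence there are a constant $\xi_0>0$ and an event $\mathcal D$, independent of $\xi$, with $\mathbb P(\mathcal D)\ge c$ and the following property. On $\mathcal D$, the label is $r$ if $0<\xi<\xi_0$, and $k$ if $-\xi_0<\xi<0$.

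Write $v\cdot h=v_0\xi+f$, where $|v_0|\le1$ and $f=(\Pi_{rk}v)\cdot h$. The pair $(f,\mathcal D)$ is independent of $\xi$. Put $\varrho=\|\Pi_{rk}v\|$ and assume $\varrho>0$. The variable $f/\varrho$ is a possibly degenerate Gaussian with second moment one. Either its standard deviation is at least $1/2$, or its mean exceeds $0.86$ in absolute value. In both cases its density on $[-1/4,1/4]$ is at most one.

With $c_0=\min(\xi_0,\mathbb P(\mathcal D)/4)$, it follows that
$$\mathbb P(\mathcal D,\ |f|>c_0\varrho)\ge\mathbb P(\mathcal D)/2.$$
On this event, $E(v)$ occurs whenever $0<|\xi|<c_0\varrho$ and $\xi f<0$. The conditional probability of this is at least $c\varrho$, which proves (8).

The sets $E(v)$ have VC dimension at most $d+1$. If $\gamma(W)\ge0$, then $E(W_r-W_k)$ contains no sample point. Apply the net theorem with $\zeta=e^{-d-\ell}$ to each pair $r,k$. By (8), every unit $W$ with $\gamma(W)\geq 0$ satisfies
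$$\|\Pi_{rk}(W_r-W_k)\|\le C\delta\quad\text{for all }r\ne k.$$

Consider the linear map $W\mapsto(\Pi_{rk}(W_r-W_k))_{r<k}$ on centered matrices. In its kernel, $W_r-W_k=c_{rk}(U_r-U_k)$. Summing around a triangle and using affine independence shows that all the $c_{rk}$ are equal. The kernel is therefore $\mathbb RU$.

On the teacher columns, this is a fixed map that depends only on $V$. On each other column it multiplies the norm by $\sqrt K$. Thus $\operatorname{dist}(W,\mathbb RU)\le C\delta$ with $C$ independent of $d$, which gives (R2).

**(R3).** The event $\mathcal D$ for $(r,k)=(1,2)$ shows that $\mathbb P(i\in J)\ge c\delta$. So $\mathbb E|J|\ge cd\ell\geq 2d$. By the Chernoff bound, $\mathbb P(|J|<d)\le e^{-cd\ell}$.

**(R4).** Since $V$ has rank $K-1\ge2$, we have $\mathbb P(\|Uh\|\le\tau)\le C\tau^2$. The number of such samples is binomial with mean $\mu\le Cd\alpha^{-1/3}$. If (R4) fails, this number is at least $j=\max(1,d/(M\ell))$. That has probability at most
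$$(e\mu/j)^j\le\alpha^{-j/4}=e^{-\max(\ell,\,d/M)/4}.$$

**(R5).** Let $\Omega$ be the open set of centered matrices whose rows are affinely independent after the bias coordinate is deleted. By (R2), every $W$ in (R5) belongs to $\Omega$.

Fix an arbitrary labeling and a set $I$ of pairs. Consider the map $(W,x_1,\dots,x_n)\mapsto(m_a)_{a\in I}$ on $\Omega\times\mathbb R^{dn}$. Its derivative in the $x_i$ is onto. Indeed, for each $i$, the vectors $W_{y_i}-W_k$ without their bias coordinates are linearly independent.

By transversality, for almost every sample, the derivative in $W$ is onto wherever these margins all vanish. The rows of that derivative are the $A_a$ with $a\in I$. There are finitely many labelings and sets $I$, so (R5) holds almost surely on (R2). ∎

### A.5 A Decreasing Potential

From now on, $\Phi$ and its gradient are taken on the space of centered matrices. Define $q_a=e^{-m_a(W)}/L(W)$. Call weights $q'$ *admissible at $W$* if $q_a/2\le q'_a\le2q_a$ for all $a$. Write $A_q=\sum_aq_aA_a$ and $B_{q'}=\sum_aq'_aB_a$.

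**Lemma A.3.** *For a suitable $M$, on the event of Lemma A.2, there is $\lambda>0$ such that the following hold for centered $W$.*

*(i) $\lambda\gamma_+(W)\le\|W\|/2$.*

*(ii) If $\gamma(W)\ge1$ and $q'$ is admissible, then $\langle\nabla\Phi(W),B_{q'}\rangle\le-c\lambda(1+\|B_{q'}\|^2)$.*

*(iii) If $\gamma(W)\ge1$ and $0<\sigma\le c/R^2$, then $\Phi(W+\sigma B_q)\le\Phi(W)-c\lambda\sigma$.*

*Proof.* Let $z$ be a probability vector on the samples and let $\Delta$ be a matrix. For each row of $\Delta$, apply (R1) to the vector with entries $z_i\operatorname{sign}(\Delta_k\cdot h_i)$. Summing over the rows gives
$$\sum_iz_i\|\Delta h_i\|\le C\|\Delta\|\sqrt{d\|z\|_2^2+\ell}.\tag{9}$$

**Small margins.** Let $W\ne0$ satisfy $\gamma(W)\ge0$, and put $\overline W=W/\|W\|$. By (R2), $\overline W=\pm U+\Delta$ with $\|\Delta\|\le C\delta$. Apply (9) with $z$ uniform on $J$. The average of $m_{i2}(\overline W)$ over $J$ is then at most $C\delta\sqrt\ell$. This and Jensen's inequality give
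$$\gamma(W)\le C\delta\sqrt\ell\,\|W\|,\qquad L(W)\ge d\,e^{-C\delta\sqrt\ell\|W\|}.\tag{10}$$

Now assume $\gamma(W)\ge1$. Then $1/\|W\|\le C\delta\sqrt\ell$. The entropy of $q$ is at most $\log N$, so
$$\sum_aq_am_a(\overline W)\le\frac{\log(N/L)}{\|W\|}\le\frac{\ell+\log K}{\|W\|}+C\delta\sqrt\ell\le C\delta\ell^{3/2}.\tag{11}$$

**Change in the loss.** Let
$$q_i=\sum_kq_{ik},\qquad Q=\sum_iq_i^2,\qquad \chi=dQ/\ell.$$
Row $k$ of $A_q$ is $Hz^k$, where $z_i^k=q_i$ if $y_i=k$ and $z_i^k=-q_{ik}$ otherwise. The matrix $B_{q'}$ is the centered part of the matrix with rows $H\tilde z^k$. Here $\tilde z_i^k=0$ if $y_i=k$ and $\tilde z_i^k=-q'_{ik}$ otherwise. These vectors satisfy
$$|z_i^k|\le q_i,\qquad|\tilde z_i^k|\le2q_i,\qquad\sum_kz^k\cdot\tilde z^k=\sum_aq_aq'_a\ge\frac Q{2K}.$$
Polarizing (R1) gives
$$|Hz^k\cdot H\tilde z^k-d\,z^k\cdot\tilde z^k|\le \frac{dQ}{4K^2}+C\ell.$$
Since $A_q$ is centered, we can sum over $k$ to obtain the first bound below. The second follows directly from (R1):
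$$\langle A_q,B_{q'}\rangle\ge\ell\Big(\frac\chi{4K}-C_1\Big),\qquad1+\|B_{q'}\|^2\le C\ell(1+\chi).\tag{12}$$

The constant $C_1\ge1$ comes only from (R1), so it does not depend on $M$. Choose
$$M=16KC_1,\qquad\lambda=\frac\tau{M\ell}.$$
Part (i) now follows from (10).

**Change in the norm.** The vector $\overline Wh_i$ sums to zero and has largest entry $T_i(\overline W)$. Hence $T_i(\overline W)\ge\|\overline Wh_i\|/(2K)$.

By Cauchy–Schwarz, the samples counted in (R4) have total weight at most $\sqrt{\chi/M}\le(1+\chi/M)/2$. Using (9), we get
$$\sum_iq_iT_i(\overline W)\ge\frac\tau{4K}\Big(1-\frac\chi M\Big)-C\delta\sqrt{\ell(1+\chi)}.$$
All $m_a$ and $T_i$ are nonnegative. Thus (3), (11) and admissibility give
$$\langle\overline W,B_{q'}\rangle\le-\frac\tau{8K}+\frac{\tau\chi}{8KM}+C\delta\ell^{3/2}(1+\chi).\tag{13}$$

**Combination.** We have $\nabla\Phi=\overline W-\lambda A_q$. By (12) and (13),
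$$\langle\nabla\Phi,B_{q'}\rangle\le-\frac\tau{16K}-\frac{\tau\chi}{8KM}+C\delta\ell^{3/2}(1+\chi).$$
The ratio $\delta\ell^{3/2}/\tau=\ell^{5/2}\alpha^{-1/3}$ tends to zero as $\alpha\to\infty$. For large $\alpha$, the right side is therefore at most $-c\tau(1+\chi)$. The second bound in (12) gives (ii).

The same ratio shows that $1/\|W\|\le C\delta\sqrt\ell\le\lambda$. For every $Y$,
$$\|W+Y\|\le\|W\|+\langle\overline W,Y\rangle+\frac{\|Y\|^2}{2\|W\|}.$$
The Hessian of $\log L$ is a covariance of the $A_a$, so its norm is at most $2R^2$. Since $R\ge1$,
$$\Phi(W+\sigma B_q)\le\Phi(W)-c\lambda\sigma(1+\|B_q\|^2)+2\lambda R^2\sigma^2\|B_q\|^2 .$$
This proves (iii). ∎

### A.6 Proof of Theorem 3.5

Fix a sample on the event of Lemma A.3. For centered $W$, let
$$\Psi(W)=\|W\|-\lambda\gamma_+(W).$$
This function is Lipschitz and positively homogeneous, and $\|W\|/2\le\Psi(W)\le\|W\|$. When $\gamma(W)\ge0$, we also have $|\Phi(W)-\Psi(W)|\le\lambda\log N$.

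#### A.6.1 Rescaling

Suppose that no $\Lambda$ gives the upper bound in (a). Then for each $j\ge2$ there are a run with parameters $u_j,\eta_j$ and a *first* time $t_j$ at which
$$r_j:=\Psi(W^*(t_j))>j\big(\|W^*(0)\|+\eta_j+\log(1/u_j)\big).$$
In particular $r_j\to\infty$, and both $\eta_j$ and $\log(1/u_j)$ are $o(r_j)$.

Let $\mathcal W_j(S)$ interpolate the points $(S_t,W^*(t))$ linearly. It is $\sqrt2R$-Lipschitz, so $S_{t_j}\ge r_j/(4R)$. Define
$$w_j(s)=\mathcal W_j(S_{t_j}+r_js)/r_j,\qquad s\in[-1/(4R),0].$$
By (4), $w_j'=\sum_a(\varphi_a^jA_a+\psi_a^jB_a)$. The coefficients are the $\pi_a$ normalized to have total sum one. We use $\varphi$ for uncollapsed samples and $\psi$ for collapsed ones.

Pass to a subsequence on which $w_j\to w$ uniformly and the coefficients converge weak-* in $L^\infty$. Almost everywhere,
$$w'=\sum_a(\varphi_aA_a+\psi_aB_a),\qquad\varphi_a,\psi_a\ge0,\qquad\sum_a(\varphi_a+\psi_a)=1.\tag{14}$$
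Each step has length $o(r_j)$, so the rescaled iterates are uniformly within $o(1)$ of their interpolation. The choice of $t_j$ therefore gives
$$\Psi(w(s))\le\Psi(w(0))=1.\tag{15}$$
Also $\|w(s)\|\ge1-\sqrt2/4>0$.

#### A.6.2 Which pairs carry weight

For almost every $s$, the following hold.

1. If $m_a(w)>\gamma_+(w)$, then $\varphi_a=\psi_a=0$.
2. If $T_a(w)<0$, then $\psi_a=0$.
3. If $\gamma(w)<0$, the pairs with $m_a(w)<0$ have total weight at least $1/(nK)$.

Each hypothesis is a strict inequality, so it persists on a neighborhood of $s$ for all large $j$. It suffices to bound the coefficients on such neighborhoods and pass to the weak-* limit.

For the first claim, (6) bounds the normalized weight of $a$ by $2e^{-(m_a-\gamma_+)}$ at the unscaled iterate. This tends to zero uniformly on the neighborhood. For the second, a sample with $T_i<0$ is not collapsed.

For the third, take the pairs with $m_a(w(s))<\gamma(w(s))/2$. Near $s$, their margins remain negative, and they include every pair that attains the minimum margin. Such a pair has $\pi_a\ge1/K$, because its wrong class has the largest logit of that sample. Finally, $\sum_a\pi_a\le n$.

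#### A.6.3 The limit has zero margin

By (3) and (14),
$$\tfrac12(\|w\|^2)'=\sum_a(\varphi_a+\psi_a)m_a(w)-\sum_a\psi_aT_a(w).\tag{16}$$
By the three claims, this is nonpositive almost everywhere on $\{\gamma(w)\le0\}$, and negative almost everywhere on $\{\gamma(w)<0\}$.

A Lipschitz function has derivative zero almost everywhere on its zero set. Applying this to $\gamma_+(w)$ shows that $\Psi(w)'=\|w\|'$ almost everywhere on $\{\gamma(w)\le0\}$.

Now take a compact interval on which $\gamma(w)>0$. The corresponding iterates have $\gamma\ge\theta r_j$ for some $\theta>0$ and all large $j$. They are therefore totally collapsed. Their steps are $\sigma_tB_q$, where
$$\sigma_t\le\eta_jKe^{-\theta r_j}\to0.$$
Sum Lemma A.3(iii) over the steps in any subinterval and divide by $r_j$. Since $|\Phi-\Psi|\le\lambda\log N$, we get $\Psi(w)'\le-c\lambda$ almost everywhere on the interval.

Thus $\Psi(w)$ is nonincreasing, and by (15) it is constant. This forces $\gamma(w)\equiv0$. It also forces (16) to vanish, so $\psi_aT_a(w)=0$ almost everywhere.

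#### A.6.4 Contradiction

For almost every $s$, each pair with positive weight has $m_a(w)=0$, and each pair with $\psi_a>0$ has $T_a(w)=0$. The fact about zero sets then gives $m_a(w')=0$ and $T_a(w')=0$ for those pairs, respectively. Consequently
$$\|w'\|^2=\sum_a(\varphi_a+\psi_a)m_a(w')-\sum_a\psi_aT_a(w')=0.$$
Fix such an $s$. By (14), $\sum_a(\varphi_aA_a+\psi_aB_a)=0$.

If $\psi_{ik}>0$, then $T_i(w)=0$. All margins are nonnegative, so every margin of sample $i$ vanishes. By (3), $B_{ik}$ is then a linear combination of matrices $A_a$ with $m_a(w)=0$. Its coefficients sum to $1/K$.

We have obtained a linear relation among the $A_a$ with $m_a(w)=0$, whose coefficients sum to at least $1/K$. This contradicts (R5) and proves the upper bound in (a). By (6), the loss is bounded away from zero.

#### A.6.5 Remaining claims

Part (b) is Lemma A.1 with $v=(1,0,\dots,0)$.

If the lower bound in (a) failed, no margin would ever exceed $\log(1/u)$. No sample would collapse, so $W_G$ would be constant. This contradicts (b).

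For (c), a totally collapsed step has $\gamma>\log(1/u)>1$ and $\sigma_t\le\eta Ku$. Lemma A.3(iii) therefore applies when $\eta uR^2$ is small enough. By (a) and (6), each such step lowers $\Phi$ by at least a fixed positive amount. By (a), $\Phi$ is bounded along the run, so each other step raises it by at most a fixed amount. The other steps must have positive lower density. ∎

### A.7 Proof of Theorem 3.6

Here constants may depend on the sample and on the run. Suppose that the loss tends to zero. Then $\gamma(W(t))\to\infty$, $\|W^*(t)\|\to\infty$, and $L_t:=L(W(t))\to0$. For large $t$, the computed batch gradient satisfies $\|G_t\|\le CL_t$.

Both optimizers can be written as
$$W(t+1)=W(t)-D_t\odot\bar G_t,\qquad\bar G_t=\beta\bar G_{t-1}+(1-\beta)G_t,$$
where all entries of $D_t$ tend to one constant $\eta'>0$. For Adam, $\beta=\beta_1$ and $\eta'=\eta/\varepsilon_{\rm Adam}$, because the second moments tend to zero.

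Let $P_t=\sum_{j<t}L_j$. Then $\bar G_t\to0$ and $\sum_{j<t}\|\bar G_j\|\le C(1+P_t)$. Since $W(t)$ diverges, $P_t\to\infty$.

Put $F_t=\nabla\Phi(W^*(t))$, which is a centered matrix. The gradient and Hessian of $\Phi$ are bounded outside the unit ball. Hence $F_{t+1}-F_t\to0$ and
$$\Phi(W(t+1))-\Phi(W(t))=-\eta'\langle F_t,\bar G_t\rangle+o(\|\bar G_t\|).$$
Substitute $\bar G_t=G_t-\frac\beta{1-\beta}(\bar G_t-\bar G_{t-1})$ and sum by parts. This gives
$$\Phi(W(t))=-\eta'\sum_{j<t}\langle F_j,G_j\rangle+o(P_t).\tag{17}$$

Consider a late epoch that starts at time $t_0$. During it, $W$ changes by $o(1)$ and each sample is used once. Each computed wrong-class entry is therefore within a factor $2$ of $e^{-m_a(W(t_0))}$. So the centered part of $\sum_jG_j$ over the epoch equals $-(L_{t_0}/b)B_{q'}$ for some $q'$ admissible at $W^*(t_0)$. Zero-sum projection does not change this centered part. By Lemma A.3(ii),
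$$\sum_{j\in\text{epoch}}\langle F_j,G_j\rangle\ge\Big(\frac{c\lambda}b-o(1)\Big)L_{t_0}\ge c'\sum_{j\in\text{epoch}}L_j .$$

By (17), $\Phi\to-\infty$ along the ends of epochs. But $\log L\ge-\gamma$, so Lemma A.3(i) gives $\Phi\ge\|W^*\|/2$. This is a contradiction. ∎

### A.8 Proof of Theorem 3.7

Let $U$ be the centered matrix with rows $\mu_k^*$.

**(a)** For $k\ne y_i$, we have $\mu_k^*\cdot h_i\le-\frac1{K-1}+\rho<0$. The data are therefore absolutely separable.

**(b)** For each ordered pair $r\ne k$, take two samples of class $r$:
$$h_{rk}^\pm=\mu_G+\mu_r^*\pm\rho\mu_k^* .$$
The spread and the class means are as stated. Put $\nu=K/(K-1)$ and $\omega=\rho-\frac1{K-1}>0$. Direct calculation gives the following values, where $l\notin\{r,k\}$.

| Sample | Wrong class | $\langle A_a,U\rangle$ | $\langle B_a,U\rangle$ |
|---|---|---|---|
| $h_{rk}^+$ | $k$ | $\nu(1-\rho)$ | $-\omega$ |
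| $h_{rk}^+$ | $l$ | $\nu$ | $(1+\rho)/(K-1)$ |
| $h_{rk}^-$ | $k$ | $\nu(1+\rho)$ | $\rho+1/(K-1)$ |
| $h_{rk}^-$ | $l$ | $\nu$ | $(1-\rho)/(K-1)$ |

In particular, $U$ separates the data.

A permutation of the classes acts orthogonally on the $\mu_k^*$ and fixes $\mu_G$. It preserves the dataset and commutes with (1). Starting from zero, every iterate is therefore invariant, and its rows lie in the span of the features. Row $k$ of $W^*(t)$ is thus a combination of $\mu_k^*$ and $\mu_G$, with coefficients that do not depend on $k$. Centering removes the $\mu_G$ term. Hence $W^*(t)=\theta_tU$, where
$$\theta_{t+1}-\theta_t=\frac\eta{nK}\sum_a\pi_a\langle C_a,U\rangle .$$
The collapse is total exactly when
$$\theta_t>\bar\theta:=\frac{\log(1/u)}{\nu(1-\rho)}.$$

If $\theta_t\le\bar\theta$, no sample $h_{rk}^+$ is collapsed. Every term in the sum is positive, so $\theta_t$ increases.

If $\theta_t>\bar\theta$, fix $(r,k)$. The positive entries in the last column, counted over all wrong classes, sum to $\frac{2K-3}{K-1}+\rho<3$. Each has weight at most $e^{-\nu\theta_t}$. Take $u$ so small that $u^{\rho/(1-\rho)}\le\omega/6$. The two samples then contribute at most
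$$-\omega e^{-\nu(1-\rho)\theta_t}+3e^{-\nu\theta_t}\le-\frac\omega2e^{-\nu(1-\rho)\theta_t}.$$
So $\theta_t$ decreases.

The sequence always moves in the direction of $\bar\theta$, and its steps are bounded by (4) and (6). It is therefore bounded. On a bounded set, the increments in both cases are bounded away from zero in absolute value. Each stay on either side of $\bar\theta$ thus has bounded length. Finally, Lemma A.1 with $v=\mu_G/\|\mu_G\|^2$ gives $\|W_G(t)\|=\Theta(t)$. ∎
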